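# Learning First-Layer ReLU Filters without the Score: Minimax Rates for an Unknown Link and Gaussian-Smoothed Images

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stein's method estimates the span of the first-layer filters of a convolutional network without specifying the later layers, but it needs the score of the image distribution. We show that a ReLU first layer makes the score unnecessary. The image is an unknown random field with sub-Gaussian patches and arbitrary dependence, plus independent Gaussian noise. Windows may overlap, and the filters may outnumber the $d$ pixels of a window. We assume separated filters, a network that is Lipschitz in each window, and later layers whose curvature does not concentrate near a hyperplane of one window. An iterated singular value decomposition then recovers, up to sign and scale, every filter whose kink has a nondegenerate second-moment matrix. Under one-sided smoothness of order $s\ge2$, and after a polynomial burn-in, the error is $(d/n)^{s/(2s+1)}$ up to logarithms. We prove a matching lower bound on instances where the true score would give $\sqrt{d/n}$. Without a kink, the required sample size can be exponential in the number of windows. The estimator runs in polynomial time if $d$ is fixed, or if the number of filters and the signal, separation and curvature constants are fixed.

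## 1. Introduction

A convolutional neural network (CNN) starts by sliding small filters over an image, and these filters are the part of the network that a scientist can most readily inspect. Yang, Shi, Cao and Feng (2026) asked whether they can be estimated without fitting the later layers. They absorb those layers into an unknown link and obtain the span of the filters from a singular value decomposition (SVD) of $\mathbb E[YS(X)]$, where $S$ is the score of the image distribution.

Three obstacles separate that result from applications. The score of real images is an unknown function of thousands of pixels, and their theory estimates it only in the Gaussian case. Practical convolutions overlap, so the matrix of patches repeats pixels and has no density. Finally, practical networks often have more filters than a window has pixels, and the span is then uninformative.

We remove all three obstacles for a ReLU first layer. The ReLU creates a kink in the regression function along each filter's hyperplane. A smooth image density, however complicated, cannot create such a kink or move it. We therefore locate the kinks of the product of the regression function and the density, without estimating either factor. Our results concern images that contain an independent Gaussian noise component.

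- **Estimation.** For separated filters and a regular link, we recover each filter with a nondegenerate kink, for any stride and any number of filters. Under smoothness of order $s$, the rate is $(d/n)^{s/(2s+1)}$ up to logarithms (Theorem 3.2).
- **The price of an unknown score.** When the number of windows is at least a multiple of $d+\log n$, this rate is optimal up to logarithms, already for one filter. On the same instances the true score gives $\sqrt{d/n}$. Without a kink, the gap in sample size becomes exponential (Theorem 3.3).
- **Computation.** The running time is polynomial for fixed $d$. A second initialization makes it polynomial in $d$ when the number of filters and the regularity constants are fixed (Theorem 3.4).

### 1.1. Related works

Stein estimators for non-Gaussian designs either assume the score (Yang, Balasubramanian and Liu, 2017) or estimate it (Gao et al., 2019; Tian, 2026). Nonparametric score estimation suffers from the dimension of the input. Dimension reduction methods that avoid the score (Xia et al., 2002; Ma and Zhu, 2012) smooth over the indices, and a CNN has one index for every filter and window. Guarantees for convolutions under broad input classes (Du, Lee and Tian, 2018; Goel, Klivans and Meka, 2018) concern one filter and a known link.

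The closest work is Goel and Panigrahy (2019). They detect first-layer weights by correlating the label with derivatives of a Dirac function along a direction, and that idea is theirs. They assume standard Gaussian inputs and a polynomial link. Their efficient algorithm also needs high thresholds and, for arbitrary accuracy, a monotone link. The new elements here are the unknown input law, the nonparametric link, overlapping and overcomplete filters, the null-vector estimator, and the matching bounds.

The exponent $s/(2s+1)$ and kernels with vanishing moments come from one-dimensional kink estimation (Goldenshluger, Tsybakov and Zeevi, 2006; Bengs and Holzmann, 2019). That smooth confounding cannot imitate a kink is the principle of the regression kink design (Card et al., 2015). Hyperplane singularities also underlie ridgelet analysis (Candès, 2001) and the extraction of networks from chosen queries (Rolnick and Kording, 2020; Chen et al., 2026). Our lower bounds adapt the hidden random table of Robins and Ritov (1997). Our second initialization combines the gradient-based dimension reduction of Diakonikolas et al. (2021) with polynomial regression under smoothing, as in Chandrasekaran et al. (2024).

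Section 2 gives the model and the estimator, Section 3 the guarantees, and Section 4 the limitations. All proofs are in the Supplementary Material.

*Notations.* We write $\tilde u=(u,1)$ and $t_+=\max(t,0)$. The norm $\|\cdot\|$ is the Euclidean or operator norm, $\sigma_d$ is the $d$-th largest singular value, and $\varphi$ is the standard normal density. Positive constants $c,C$ may change from line to line. They depend only on $K$, $s$ and the kernel $\chi$ introduced below.

## 2. CNN, kinks, and their connections

### 2.1. CNN with an unknown link

Let $X\in\mathbb R^N$ be the image, with density $P$. Windows $I_1,\dots,I_p$, each with $d\ge2$ pixels, cover the image and may overlap arbitrarily. Write $x_j=X_{I_j}$. A filter with its bias is a point of
$$\mathcal T=\{\theta=(b,\tau)\in\mathbb R^{d+1}:\|b\|=1\},$$
and its response to a patch $u$ is $z_\theta(u)=\langle\theta,\tilde u\rangle$. We observe $n$ independent copies of $(X,Y)$, where
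$$\mathbb E(Y\mid X)=f(X)=F\big(z_{\theta_r}(x_j)_+:\ j\le p,\ r\le R\big).\tag{1}$$
Both $F$ and $P$ are unknown. The target is the hyperplane of each filter, so the loss is $\operatorname{dist}(\theta,\theta')=\min_\pm\|\theta\pm\theta'\|$.

### 2.2. CNN filter estimation via kinks and SVD

Let $\mathcal H_{jr}$ be surface measure on $\{x\in\mathbb R^N:z_{\theta_r}(x_j)=0\}$. For the links considered below, the distributional Hessian of $f$ in the pixels of window $j$ is
$$\nabla_j^2f=\sum_{r=1}^R b_rb_r^\top\,a_{jr}\,\mathcal H_{jr}+\Gamma_j.\tag{2}$$
The function $a_{jr}$ is the jump of the normal derivative. The matrix-valued measure $\Gamma_j$ contains the kinks of other windows and the curvature of the later layers.

**Definition 2.1.** The *kink matrix* of filter $r$ in window $j$ is
$$A_{jr}=\int\tilde x_j\tilde x_j^\top\,a_{jr}P\,d\mathcal H_{jr}.$$
The filter is *$\lambda$-visible* if $\sigma_d(A_{jr})\ge\lambda$ for at least one $j$.

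The integral runs over the filter's hyperplane, so $A_{jr}\theta_r=0$ whatever $F$ and $P$ are. A visible filter therefore spans the null space of a kink matrix.

To estimate this matrix, fix an integer $s\ge2$ and a smooth even function $\chi$ supported in $[-1,1]$, with
$$\chi(0)=1,\qquad\int_0^1t^i\chi(t)\,dt=0\quad(1\le i\le s-1).$$
Writing $\partial_b$ for the derivative in $u$ along $b$, define
$$Q_{\theta,h}(u)=\partial_b^2\big\{\chi(z_\theta(u)/h)\,\tilde u\tilde u^\top\big\},\qquad A_j(\theta,h)=\mathbb E[Y\,Q_{\theta,h}(x_j)].$$
The weight $Q_{\theta,h}$ does not involve $P$. Two integrations by parts move its derivatives onto $fP$. If $\theta$ is near $\theta_r$ and the slab $|z_\theta|\le h$ is thin, the kink dominates the result.

### 2.3. The robust iterated form

We estimate $A_j(\theta,h)$ by a median of means (Hsu and Sabato, 2016) in the norm
$$\|M\|_{\theta,h}^2=\|M\|_F^2/d+\|M\theta\|^2/h^2 .$$
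Split a batch into groups and average $YQ_{\theta,h}(x_j)$ within each. Let $\hat A$ be the group mean at the center of the smallest ball containing more than half of the group means.

An *update* discards $\theta$ if $\sigma_d(\hat A)<\lambda/2$. Otherwise it replaces $\theta$ by the last singular vector of $\hat A$, rescaled to lie in $\mathcal T$.

The procedure takes bandwidths $h\le h_0$, a separation $\Delta$, a failure probability $\delta$, and finite starting sets $\mathcal G_j\subset\mathcal T$. Put $T=2\lceil\log_2n\rceil$ and divide the sample into $T+1$ equal batches.

**Step 1. Screen.** Update every point of $\mathcal G_j$ on the first batch, with bandwidth $h_0$ and $\lceil8\log(2p|\mathcal G_j|/\delta)\rceil$ groups. In each window, keep a maximal $\Delta/2$-separated subset of the results.

**Step 2. Refine.** For $t=1,\dots,T$, update every remaining point on a fresh batch, with bandwidth $h_t=\max(2^{1-t}h_0,h)$ and $\lceil8\log(2pnT/\delta)\rceil$ groups.

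**Step 3. Merge.** Pool the windows and output a maximal $\Delta/2$-separated subset.

## 3. Theoretical guarantees for filter estimation

### 3.1. Guarantees for individual filters

**Assumption 1.** $X=X^0+G$, where $G\sim\mathcal N(0,I_N)$ is independent of $X^0$. For some $K\ge1$, all windows, all unit vectors $v$ and all $q\ge1$, we have $(\mathbb E|\langle v,x_j\rangle|^q)^{1/q}\le K\sqrt q$.

The field $X^0$ is not observed. It may be discrete or lie on a manifold, and its windows may depend on each other in any way. Unit noise variance is a choice of scale.

**Assumption 2.** The filters satisfy $|\tau_r|\le K$ and $\operatorname{dist}(\theta_r,\theta_{r'})\ge\Delta$ for $r\ne r'$, where $\Delta\in(0,1]$. The function $f$ is $K$-Lipschitz in each window when the other pixels are fixed. Also $\mathbb Ef(X)^4\le K^4$ and $\operatorname{Var}(Y\mid X)\le K^2$.

**Assumption 3.** The decomposition (2) holds with $|a_{jr}|\le2K$. For all $j$, $\theta\in\mathcal T$, unit vectors $v$ and $h\in(0,1]$, the variation measure $\|\Gamma_j\|$ satisfies
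$$\int_{|z_\theta(x_j)|\le h}(1+|\langle v,x_j\rangle|)^3\,P\,d\|\Gamma_j\|\le\zeta+\Lambda h .$$

Some restriction of this kind is necessary. If the first layer is injective, an unrestricted link can invert it and apply different filters.

**Assumption 4** (used only for faster rates). The profile
$$M_{jr}(t)=\int_{z_{\theta_r}(x_j)=t}f\,\tilde x_j\,P\,d\mathcal H$$
is $s$ times differentiable for $0<|t|<h_*$, with $\|M_{jr}^{(s)}(t)\|\le L$, for all $j,r$.

The next result verifies these conditions for smooth links and for networks built from ReLU and max pooling.

**Proposition 3.1.** *Suppose that Assumptions 1 and 2 hold.*

*(a) Let $F$ be $C^2$, with first and second partial derivatives bounded by $K$. Suppose that at most $U$ first-layer units meet any window, and that each filter placed on $I_{j'}$ has norm at least $\vartheta$ outside $I_j$ whenever $j'\neq j$. Then Assumption 3 holds with $\zeta=0$ and $\Lambda=C(U^2+U/\vartheta)$. If moreover $R=1$, the windows are disjoint, and $F$ is $C^s$ with partial derivatives of orders $1,\dots,s$ bounded by $K$, then Assumption 4 holds with $L=C$ and $h_*=1$.*

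*(b) Let $f$ be continuous and piecewise affine, with finitely many pieces and at most $V$ breakpoints on each axis-parallel line. Fix $\vartheta\in(0,1/2]$. Call a facet carrying $\Gamma_j$ local if its unit normal has norm below $\vartheta$ outside $I_j$. Suppose that the local facets lie in an event $E_j$ determined by the pixels outside $I_j$. Then Assumption 3 holds with*
$$\zeta=CdV\max_j\mathbb P(E_j)^{1/2},\qquad\Lambda=CNV/\vartheta^2 .$$
*Assumption 4 holds for every $s$, with $L$ and $h_*$ depending on $f$ and $P$.*

*(c) If $a_{jr}\ge a_0>0$ everywhere, or $a_{jr}\le-a_0$ everywhere, then $\sigma_d(A_{jr})\ge ca_0$.*

In (b), $V$ is polynomial in the size of a network of fixed depth. As an example, take disjoint windows, linearly independent filters, one dense ReLU layer with nonzero weights, and a linear output. For small $\vartheta$, we can take $E_j$ to be the event that every first-layer unit outside window $j$ is inactive. For independent windows its probability is at most $e^{-c(p-1)}$.

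Write $\omega(h)=\zeta+(\Lambda+R/\Delta)h$ and $\ell=\log^2(np/\delta)$.

**Theorem 3.2.** *Under Assumptions 1–3 there are constants $c_1,c_2,C_0$ with the following property. Let $\lambda\in(0,1]$, $\delta\in(0,1/2]$ and $0<h\le h_0$ satisfy*
$$\omega(h_0)\le c_2\lambda^3,\qquad nh^3\lambda^6\ge C_0d^3\ell.\tag{3}$$
*Let each $\mathcal G_j$ be a $c_1\lambda h_0$-net of $\{\theta\in\mathcal T:|\tau|\le K\}$ with at most $\{C/(\lambda h_0)\}^{d+1}$ points. With probability at least $1-\delta$, the outputs correspond one-to-one to a set of filters that includes every $\lambda$-visible filter, and*
$$\operatorname{dist}(\hat\theta_r,\theta_r)\le\frac C\lambda\left\{h\,\omega(h)+\sqrt{\frac{d\ell}{nh}}\right\}.\tag{4}$$
*If Assumption 4 holds and $h\le h_*$, the term $h\,\omega(h)$ can be replaced by $Lh^s$.*

Suppose that $\zeta\le c_2\lambda^3/2$, and choose $h=(d\ell/n)^{1/(2s+1)}$. The bandwidth conditions can then be met once $n/\ell$ exceeds a polynomial in $d$, $1/\lambda$, $\Lambda$, $R/\Delta$ and $1/h_*$. Under Assumption 4 we obtain
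$$\operatorname{dist}(\hat\theta_r,\theta_r)\le\frac{C(1+L)}{\lambda}\left(\frac{d\ell}{n}\right)^{s/(2s+1)}.\tag{5}$$
The exponent does not depend on $d$, $R$ or the image size. The constants $\lambda$, $\Lambda$ and $L$ may depend on the architecture. For example, $\lambda$ is of order $p^{-1/2}$ when the output is a sum of $p$ comparable terms scaled by $p^{-1/2}$.

For the $C^2$ links of Proposition 3.1(a), the bound (4) already gives the exponent $2/5$ without Assumption 4. For a fixed piecewise affine network with small enough $\zeta$, every exponent below $1/2$ is attainable.

### 3.2. The price of an unknown score

The lower bounds use one filter, disjoint windows and standard Gaussian label noise. The estimator knows the family of models but not which member generated the data.

**Theorem 3.3.** *For every integer $s\ge2$ there are constants $K,C,c$, depending only on $s$, such that the following hold whenever $p\ge C(d+\log n)$.*

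*(a) There is a family of models $\mathbb E(Y\mid X)=F(\langle b,x_1\rangle,\dots,\langle b,x_p\rangle)$ satisfying Assumptions 1 and 2, in which $F$ is smooth, its first and second partial derivatives are bounded by $K$, and $\partial_1F\equiv1$. Every estimator of $b$ has error at least $1/\sqrt2$, with probability at least $1/5$, on some member.*

*(b) Let $\lambda\in(0,1]$ and $n\ge d\lambda^{-5}$. There is a family of models (1) with a $\lambda$-visible filter, satisfying Assumptions 1–4 with $\zeta=0$, $h_*=1$ and $\Lambda,L\le C$. Every estimator has error at least*
$$c\lambda^{-1}(d/n)^{s/(2s+1)},$$
*with probability at least $1/5$, on some member.*

*If the true score is supplied, the normalized Stein moment of the first window has error $O_P(\sqrt{d/n})$ in (a) and $O_P(\lambda^{-1}\sqrt{d/n})$ in (b).*

Part (a) lies in the index model of Yang et al. (2026). It shows that no score estimator or training algorithm can handle that model under general smoothed inputs with fewer than $e^{cp}$ samples. Part (b) shows that, beyond the burn-in, (5) has the right dependence on $n$, $d$ and $\lambda$ up to the factor $\ell$.

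### 3.3. Computation with large filters

Steps 1–3 take $n\cdot\operatorname{poly}(d,\ell)\sum_j|\mathcal G_j|$ operations. For fixed $d$ and $K$, this is polynomial in $n$, $p$, $R$, $\Lambda$, $1/\Delta$ and $1/\lambda$. Only the starting net is exponential in $d$, and it can be replaced.

**Theorem 3.4.** *Suppose that Assumptions 1–3 and (3) hold, and put $k=\lceil Ch_0^{-27}\rceil$. From $(kd)^{Ck}\log(p/\delta)$ further observations one can construct starting sets with at most $\{C/(\lambda h_0)\}^{Ck^3}$ points each. The construction takes time polynomial in these two quantities and $p$. With these sets, the conclusion of Theorem 3.2 holds with probability at least $1-2\delta$.*

The whole procedure is thus polynomial in $n$, $p$ and $d$ when $K$, $R$, $\Delta$, $\Lambda$ and $\lambda$ are fixed. The degree of this polynomial is very large.

## 4. Discussions

Absorbing the first activation into the link discards useful information. For the instances of Theorem 3.3, losing the score costs an exponential factor in sample size without a kink, and only a polynomial factor with one.

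The results have several limits. They concern the first layer and do not determine the sign of a filter. The response must depend on the noisy image $X$, and the tuning parameters are assumed known. We have not run numerical experiments. We also do not obtain a running time that is polynomial jointly in $d$, $R$, $1/\lambda$ and $K$. The hardness results of Daniely, Srebro and Vardi (2023) for lightly smoothed inputs suggest that this may be impossible.

Later ReLU layers create kinks along pieces of hyperplanes, so a localized kink matrix might recover them without the score of any hidden feature. We have not proved such an extension.

# Supplementary Material

## S1. Proofs

Fix a window $j$ and write $u=x_j=u^0+G_j$. Put
$$B=\{|z_\theta(u)|\le h\},\qquad m_v=(1+|\langle v,u\rangle|)^3,$$
where $h\in(0,1]$. A product of at most three forms $|\langle w_i,\tilde u\rangle|$ with unit $w_i$ is bounded by a sum of three weights $m_v$. We use this without further comment.

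Let $X^t$ be the orthogonal projection of $X$ onto $\{z_{\theta_r}(x_j)=t\}$. Conditioning on $X^0$ gives, for integrable $g$,
$$\int_{z_{\theta_r}(x_j)=t}gP\,d\mathcal H=\mathbb E\big[\varphi(t-z_{\theta_r}(u^0))\,g(X^t)\big].\tag{S1}$$
In particular, $M_{jr}$ is continuous.

### S1.1. Two lemmas

**Lemma S1.** *Suppose that Assumptions 1 and 2 hold.*

*(a) Let $W$ be a product of at most five factors $1+|\langle v,u\rangle|$ or $1+|\langle v,G_j\rangle|$, with unit vectors $v$. Then $\mathbb E[(1+|f|)^2W1_B]\le Ch$.*

*(b) Let $\alpha$ be the sine of the angle in $\mathbb R^N$ between the normals of $B$ and of the hyperplane carrying $\mathcal H_{j'r}$. Then*
$$\int m_vP\,d\mathcal H_{j'r}\le C,\qquad\int_Bm_vP\,d\mathcal H_{j'r}\le Ch/\alpha .$$
*If $j'=j$, then $\alpha$ can be replaced by $\operatorname{dist}(\theta,\theta_r)$.*

*Proof.* (a) Condition on $X^0$ and on all of $G$ except $g=\langle b,G_j\rangle$. Each factor, including $1+|f|$, is at most its value at $g=0$ times $1+K|g|$. The event $B$ confines $g$ to an interval of length $2h$, and $(1+K|g|)^7\varphi(g)$ is bounded. The product of the values at $g=0$ has bounded expectation by Hölder's inequality.

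(b) By (S1), the measure $P\mathcal H_{j'r}$ is dominated by the law of the projection $X'$ of $X$ onto that hyperplane. The forms $\langle v,x'_j\rangle$ have bounded moments, which gives the first bound.

Write the unit normal of $B$ as $\varrho\,\mathbf n'+\alpha\,\mathbf e$, where $\mathbf n'$ is the normal of the hyperplane and $\mathbf e\perp\mathbf n'$ is a unit vector. Then
$$z_\theta(x_j')=t_0+\alpha\langle\mathbf e,X\rangle,\qquad t_0=\tau-\varrho\tau_r .$$
The argument of (a), with $g=\langle\mathbf e,G\rangle$, gives the second bound.

If $j'=j$, then $\mathbf e$ is supported in the window. The second bound therefore remains true with an extra factor $|\langle\mathbf e,X\rangle|$. On $B$ we have $|t_0|\le h+\alpha|\langle\mathbf e,X\rangle|$, so
$$(\alpha+|t_0|)\int_Bm_vP\,d\mathcal H_{jr}\le Ch .$$
Choose the sign of $\theta$ so that $\varrho\ge0$. Then $\|b-b_r\|\le\sqrt2\alpha$ and $|\tau-\tau_r|\le|t_0|+K\alpha$, which proves the last claim. ∎

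Define $\beta(h)=\max_{j,r}\|A_j(\theta_r,h)\theta_r\|$.

**Lemma S2.** *Suppose that Assumptions 1–3 hold. Let $\theta_r$ be a filter nearest to $\theta$, and put $\epsilon=\operatorname{dist}(\theta,\theta_r)$ and $A=A_j(\theta,h)$. Then:*

1. $\|A\|\le C\{h/\epsilon+\omega(h)\}$.
2. $\|A-A_{jr}\|\le C\{\epsilon/h+\omega(h)\}$.
3. $\|A\theta_r\|\le C(h+\epsilon)\,\omega(h)$. *In particular,* $\beta(h)\le Ch\,\omega(h)$.
4. *If $\epsilon\le h\le\Delta/4$, then* $\|A\theta_r\|\le\beta(h)+C\epsilon\,\omega(h)$.
5. *If Assumption 4 holds and $h\le h_*$, then* $\beta(h)\le CLh^s$.

*Proof.* Since $\chi$ is even, we may assume $\epsilon=\|\theta-\theta_r\|$. Put
$$\nu=a_{jr}P\mathcal H_{jr},\qquad\rho=\nabla_j^2(fP)-b_rb_r^\top\nu .$$
By the product rule, $\rho$ is the sum of $P\Gamma_j$, the other kinks of window $j$, and the density
$$\nabla_jf\,\nabla_jP^\top+\nabla_jP\,\nabla_jf^\top+f\,\nabla_j^2P .$$
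For unit vectors $v_1,v_2$, differentiating the Gaussian convolution gives
$$|\partial_{v_1}P|\le P\,\mathbb E\big[|\langle v_1,G_j\rangle|\;\big|\,X\big],\qquad|\partial_{v_1}\partial_{v_2}P|\le P\,\mathbb E\big[1+|\langle v_1,G_j\rangle\langle v_2,G_j\rangle|\;\big|\,X\big].$$
Every other filter is at distance at least $\Delta/2$ from $\theta$. Assumption 3 and Lemma S1 therefore yield
$$\int_Bm_v\,d|v_1^\top\rho\,v_2|\le C\omega(h).\tag{S2}$$

Integrate by parts twice, using a smooth cutoff that is then removed by dominated convergence. This gives
$$A=\langle b,b_r\rangle^2\int\chi(z_\theta/h)\,\tilde u\tilde u^\top d\nu+\int\chi(z_\theta/h)\,\tilde u\tilde u^\top d(b^\top\rho\,b).\tag{S3}$$
The second term has norm at most $C\omega(h)$ by (S2). Claim 1 now follows from Lemma S1(b).

On the support of $\nu$ we have $z_\theta=\langle\theta-\theta_r,\tilde u\rangle$. Hence
$$|\langle b,b_r\rangle^2\chi(z_\theta/h)-1|\le C\epsilon+C|\langle\theta-\theta_r,\tilde u\rangle|/h ,$$
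and Lemma S1(b) gives claim 2.

The first term of (S3) annihilates $\theta_r$, so
$$A\theta_r=\int\chi(z_\theta/h)\,z_{\theta_r}\,\tilde u\,d(b^\top\rho\,b).\tag{S4}$$
On $B$ we have $|z_{\theta_r}|\le h+|\langle\theta-\theta_r,\tilde u\rangle|$. Together with (S2), this proves claim 3.

For claim 4, move from $\theta_r$ to $\theta$ in unit time, along a great circle in $b$ and linearly in $\tau$. The path has speed at most $2\epsilon$ and stays within $\epsilon$ of $\theta_r$, so (S2) holds along it. Differentiate (S4) along the path. The derivative of $\chi$ contributes at most $C(\epsilon/h)(h+\epsilon)\omega(h)$, and the derivative of $b$ at most $C\epsilon(h+\epsilon)\omega(h)$. Both are at most $C\epsilon\,\omega(h)$.

For claim 5, let $\psi(t)=t\chi(t/h)$ and $M=M_{jr}$, with last coordinate $M_{d+1}$. The definition of $Q$ gives
$$A_j(\theta_r,h)\theta_r=\int\psi''(t)M(t)\,dt+2(b_r,0)\int\psi'(t)M_{d+1}(t)\,dt .$$
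Expand $M$ to order $s-1$ on each side of zero. The constant terms agree by continuity, and they contribute nothing because $\int\psi'=\int\psi''=0$. On the positive half-line,
$$\int_0^\infty t\psi''=\psi(0)=0,\qquad\int_0^\infty t^i\psi''=i(i-1)\int_0^\infty t^{i-1}\chi(t/h)\,dt=0\quad(2\le i<s),$$
$$\int_0^\infty t^i\psi'=-i\int_0^\infty t^i\chi(t/h)\,dt=0\quad(1\le i<s).$$
The negative half-line is symmetric. The remainder is at most $L|t|^s$ on $[-h,h]$, where $|\psi''|\le C/h$ and $|\psi'|\le C$. It contributes at most $CLh^s$. ∎

### S1.2. Proof of Proposition 3.1

(a) The chain rule gives (2), with $a_{jr}$ the corresponding partial derivative of $F$. The measure $\Gamma_j$ consists of a density of norm at most $KU^2$ and at most $U$ kinks from other windows. Each of these kinks has jump at most $K$, and has $\alpha\ge\vartheta$ in Lemma S1(b). Lemma S1 gives the stated $\Lambda$.

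If $R=1$ and the windows are disjoint, varying $t$ in (S1) changes only one argument of $F$, namely $t_+$. Differentiating $s$ times under the expectation gives $|\langle w,M_{j1}^{(s)}(t)\rangle|\le C$ for all unit $w$ and $0<|t|<1$.

(b) On a facet with unit normal $\mathbf n$, the Hessian of $f$ is a scalar multiple of $\mathbf n\mathbf n^\top$ times surface measure. Consequently,
$$\|\Gamma_j\|\le\vartheta^{-2}\sum_{i\notin I_j}|\partial_i^2f|\ \text{ on nonlocal facets},\qquad\|\Gamma_j\|\le2\sum_{i\in I_j}|\partial_i^2f|\ \text{ on local facets}.$$
Along a line in direction $i$, the derivative $\partial_if$ has at most $V$ jumps, each of size at most $2K$. For any weight $W\ge0$, it follows that
$$\int WP\,d|\partial_i^2f|\le2KV\int\sup_{x_i}(WP)\,dx_{-i}\le2KV\,\mathbb E\sup_g\big\{\varphi(g)\,W(X|_{G_i=g})\big\}.$$
For $i\notin I_j$, take $W=m_v1_B$. This weight does not depend on pixel $i$, so Lemma S1(a) bounds the right side by $CVh$. For $i\in I_j$, take $W=m_v1_{E_j}$. The indicator does not depend on pixel $i$, so Cauchy–Schwarz gives $CV\mathbb P(E_j)^{1/2}$. Summing over $i$ proves Assumption 3.

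For Assumption 4, note that $P$ and all its derivatives decay faster than any polynomial. Each coordinate of $M_{jr}(t)\,dt$ is thus a finite sum of images, under $z=z_{\theta_r}(x_j)$, of measures $g\operatorname{vol}_D$. Here $D$ is a polyhedron and $g$ is a Schwartz function.

If $z$ is not constant on $D$, choose a vector $e$ parallel to $D$ with $\partial_ez=1$. By the divergence theorem, the derivative of the image measure is a sum of measures of the same type, on $D$ and its facets. Faces on which $z$ is constant contribute only at finitely many values of $t$. Away from those values, every derivative of $M_{jr}$ is therefore a finite measure. Hence every derivative is a bounded function on $0<|t|<h_*$ for some $h_*>0$.

(c) Take a unit vector $w\perp\theta_r$. Write it as $(w',w_0)$ plus a multiple of $\theta_r$, with $w'\perp b_r$. Then $\|w'\|^2+w_0^2\ge1$. By (S1),
$$\int\langle w,\tilde u\rangle^2P\,d\mathcal H_{jr}=\mathbb E\Big[\varphi(z_{\theta_r}(u^0))\big\{\|w'\|^2+(\langle w',u^0\rangle+w_0)^2\big\}\Big].$$
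With probability at least $1/2$, both $|z_{\theta_r}(u^0)|\le C$ and $|\langle w',u^0\rangle|\le C\|w'\|$. On this event the integrand is at least $c$. ∎

### S1.3. Proof of Theorem 3.2

Put $\gamma=c_1\lambda$ and $\kappa=c_2\lambda^3$. We choose $c_1$ small, then $c_2$ small, then $C_0$ large. Condition (3) implies $h_0\le\Delta/8$, $h\ge1/n$, $R\le n$ and $\log|\mathcal G_j|\le Cd\log n$.

*Sampling error.* By Lemma S1(a), each entry of $YQ_{\theta,h}$ has second moment at most $Ch^{-3}$. With $\psi(t)=t\chi(t/h)$, we have
$$Q_{\theta,h}\,\theta=\psi''(z_\theta)\,\tilde u+2\psi'(z_\theta)\,(b,0),$$
so each entry of $YQ_{\theta,h}\theta$ has second moment at most $C/h$. Hence $\mathbb E\|YQ_{\theta,h}\|_{\theta,h}^2\le Cd/h^3$.

With $k$ groups, Chebyshev's inequality puts each group mean within $r_0=C\sqrt{dkT/(nh^3)}$ of $A=A_j(\theta,h)$ with probability at least $3/4$. By Hoeffding's inequality, more than half of the means are that close, except with probability $e^{-k/8}$. The selected mean is then within $3r_0$ of $A$.

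We show below that at most $R$ points per window enter Step 2. Each batch is independent of the points it updates. A union bound therefore gives, with probability at least $1-\delta$, that $\|\hat A-A\|_{\theta,h_t}\le\eta_t$ in every update, where
$$\eta_0=C\sqrt{\frac{d^2\ell}{nh_0^3}},\qquad\eta_t=C\sqrt{\frac{d\ell}{nh_t^3}}\quad(t\ge1).$$
By (3), $\sqrt d\,\eta_t\le\kappa$ for all $t$. With $\epsilon=\operatorname{dist}(\theta,\theta_r)$, it follows that
$$\|\hat A-A\|\le\kappa,\qquad\|(\hat A-A)\theta_r\|\le h_t\eta_t+\kappa\epsilon.\tag{S5}$$

*One update.* Suppose that $\theta$ is not discarded. The component of $\theta_r$ orthogonal to the last singular vector has norm at most $2\|\hat A\theta_r\|/\lambda$. In every use below this is at most $1/2$. Since $|\tau_r|\le K$, the rescaled vector satisfies
$$\operatorname{dist}(\theta^{\rm new},\theta_r)\le C\|\hat A\theta_r\|/\lambda.\tag{S6}$$
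Next suppose that $\sigma_d(A_{jr})\ge\lambda$ and $\epsilon\le\gamma h_t$. Lemma S2(2) and (S5) give
$$\sigma_d(\hat A)\ge\lambda-C(\gamma+\kappa)\ge\lambda/2,\tag{S7}$$
so such a point is not discarded.

*Step 1.* A surviving point has $\|A\|\ge\lambda/2-\kappa$. Lemma S2(1) then places it within $\epsilon\le Ch_0/\lambda$ of its nearest filter. By Lemma S2(3), (S5) and (S6), its distance after the update is at most
$$C\lambda^{-1}(h_0+\epsilon)\kappa\le Cc_2\lambda h_0\le\gamma h_0 .$$
Every filter that is visible in window $j$ has a starting point within $\gamma h_0$, and this point survives by (S7). Since $\gamma h_0\le\Delta/8$, thinning keeps exactly one point for each filter represented in the window.

*Steps 2 and 3.* Let $\epsilon_t$ be the error of a point entering round $t$. Suppose that $\epsilon_t\le\gamma h_t$, as holds for $t=1$. If the point survives, Lemma S2(4), (S5) and (S6) give
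$$\epsilon_{t+1}\le\tfrac14\epsilon_t+C\lambda^{-1}\{\beta(h_t)+h_t\eta_t\}.\tag{S8}$$
By Lemma S2(3), the last term is at most $C\lambda^{-1}\kappa h_t\le\gamma h_t/4$. Thus $\epsilon_{t+1}\le\gamma h_t/2\le\gamma h_{t+1}$, which completes the induction. By (S7), no visible filter is lost.

The last $\lceil\log_2n\rceil$ rounds use the bandwidth $h$. Iterating (S8) over them gives
$$\epsilon_{T+1}\le n^{-2}+C\lambda^{-1}\left\{\beta(h)+\sqrt{d\ell/(nh)}\right\}.$$
Step 3 keeps one point per represented filter. Lemma S2(3) and (5) finish the proof. ∎

Only two properties of $\mathcal G_j$ were used. They are the size bound, and the presence of a point within $\gamma h_0$ of each filter visible in window $j$.

### S1.4. Proof of Theorem 3.3

The windows $2,\dots,p$ will encode the clean content of the first window, through a table that is known to the link and hidden from the estimator.

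*A code.* Greedy selection and Hoeffding's inequality give, for every $m\ge1$, a set $\mathcal C_m\subset\{\pm1\}^m$ with at least $e^{m/8}$ elements and pairwise Hamming distances at least $m/4$. Let $\mathcal C=\mathcal C_{p-1}$, with coordinates indexed by $2,\dots,p$.

*The images.* Draw a table $(\xi_y)_{y\in\mathcal C}$ of independent $\mathcal N(0,I_d)$ vectors. Given the table, let $y$ be uniform on $\mathcal C$ and set
$$X^0=(\xi_y,\ 10y_2e_1,\ \dots,\ 10y_pe_1).$$
Call the table *good* if $\max_y\|\xi_y\|\le C\sqrt p$ and the uniform law on its entries is $C$-sub-Gaussian. A good table gives Assumption 1.

A table is good with probability at least $1-e^{-cp}$. The first condition follows from a union bound. For the second, fix a unit vector $v$. By Chebyshev's inequality, the average of $\exp(\langle v,\xi_y\rangle^2/8)$ exceeds 2 with probability at most $C/|\mathcal C|$. A union bound over a $1/2$-net of size $5^d$ suffices, because the sub-Gaussian norm is a seminorm in $v$.

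*The decoder.* All our filters have $\tau=0$ and $\langle b,e_1\rangle\ge1/2$. Write $z_j=\langle b,x_j\rangle$. Let $\psi$ be smooth and nondecreasing, equal to 0 on $(-\infty,1]$ and to 1 on $[2,\infty)$. For a unit vector $v$, define
$$\alpha_y=\frac1{p-1}\sum_{j=2}^py_j\{2\psi(z_j)-1\},\qquad W_v=\sum_{y\in\mathcal C}\psi(10\alpha_y-7)\,\langle v,\xi_y\rangle .$$
For distinct words, $\alpha_y+\alpha_{y'}\le1.5$. At most one word therefore has $\alpha_y\ge0.8$, and at most one term of $W_v$ is nonzero. For a good table, $|W_v|\le C\sqrt p$, and the partial derivatives of $W_v$ of orders $1,\dots,s$ are bounded by $C$. Also, $W_v$ depends only on $(z_2)_+,\dots,(z_p)_+$.

For the true word, each equality $2\psi(z_j)-1=y_j$ fails independently with probability below $0.002$. By Hoeffding's inequality, $\alpha_y\ge0.9$ except with probability $e^{-cp}$, and then $W_v=\langle v,\xi_y\rangle$. In particular, $\mathbb EW_v^4\le C$.

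*An ideal experiment.* In the ideal experiment, every observation uses a fresh $\xi\sim\mathcal N(0,I_d)$, with $u=x_1=\xi+G_1$ and $W_v=\langle v,\xi\rangle$. It can be coupled with the random-table experiment so that the two agree unless a word repeats or a decoding fails. These events and the event of a bad table have total probability at most
$$n^2/|\mathcal C|+(n+1)e^{-cp}\le0.05 .$$
In the ideal experiment, windows $2,\dots,p$ are independent of $(u,Y)$, and their law does not depend on $b$. It therefore suffices to prove an average failure probability of at least $0.25$ given only the pairs $(u,Y)$. Some good table and some filter then have failure probability at least $1/5$.

*Part (a).* Take $f=z_1-2W_b$ with $b=(e_1\pm e_2)/\sqrt2$. In the ideal experiment, $f=\langle b,G_1-\xi\rangle$. This variable is independent of $u$, and its law does not depend on $b$. The two filters are at distance $\sqrt2$, so the average failure probability is at least $1/2$.

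*Part (b).* Put
$$h=c_0(d/n)^{1/(2s+1)},\qquad a=C_1\lambda,\qquad\epsilon=h^s/a,$$
with $C_1\ge1$ large and $c_0$ small. Since $n\ge d\lambda^{-5}$, we have $h^{s-1}\le c_0\lambda$, and hence $\epsilon\le h$.

Normalizing $\mathcal C_{d-1}$ gives $J\ge\max(2,e^{d/16})$ unit vectors $v\perp e_1$ at pairwise distances at least 1. For each of them, set
$$b_v=\frac{e_1+\epsilon v}{\sqrt{1+\epsilon^2}},\qquad f=a\sqrt{1+\epsilon^2}\,(z_1)_+-2h^sW_v\,\psi\!\left(\frac{z_1}{h\sqrt{1+W_v^2}}\right).$$
This function has the form (1). Its second term is smooth in $(z_1,W_v)$. Its derivative of order $i$ in $z_1$ and order $l$ in $W_v$ is at most $Ch^{s-i}(1+W_v^2)^{(1-i-l)/2}$. All partial derivatives of $F$ of orders $1,\dots,s$ are therefore bounded.

Assumption 2 follows, and Proposition 3.1(a) gives Assumptions 3 and 4. The jump in the first window is $a\sqrt{1+\epsilon^2}$. The constant in the proof of Proposition 3.1(c) depends only on the sub-Gaussian constant of the images and on the bias, which is zero here. The filter is thus $\lambda$-visible for an absolute constant $C_1$.

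In the ideal experiment, write $f=a(u_1)_++D$ and $W=W_v$. Then $|D|\le h^s(|\langle v,u\rangle|+2|W|)$. Moreover,
$$D=h^s\,1\{u_1>0\}\,(\langle v,u\rangle-2W)\qquad\text{whenever }|u_1|>3h(1+|W|+|\langle v,u\rangle|).$$
The right side has conditional mean zero given $u$, because $\mathbb E(\xi\mid u)=u/2$. The coordinate $u_1$ has a bounded density and is independent of $(W,\langle v,u\rangle)$. Therefore
$$\mathbb E\{\mathbb E(D\mid u)^2\}\le Ch^{2s+1}.$$

Let $\mathbb P_v$ be the law of $(u,Y)$, and let $\mathbb P_0$ be the law obtained by setting $D=0$. Let $D'$ be a conditionally independent copy of $D$ given $u$. Integrating the Gaussian label noise, and using $e^x\le1+x+x^2e^{|x|}$, we find
$$1+\chi^2(\mathbb P_v\|\mathbb P_0)=\mathbb E\,e^{DD'}\le1+Ch^{2s+1}+Ch^{4s}.$$
For $n$ observations and small $c_0$, this gives $1+\chi^2\le\exp(Cnh^{2s+1})\le J^{1/8}$.

The events $\mathcal E_v=\{\operatorname{dist}(\hat\theta,(b_v,0))<\epsilon/4\}$ are disjoint. By Cauchy–Schwarz,
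$$\frac1J\sum_v\mathbb P_v^n(\mathcal E_v)\le\frac{J^{1/16}}J\sum_v\sqrt{\mathbb P_0^n(\mathcal E_v)}\le J^{-7/16}<0.75 .$$
This proves the lower bound.

*Known score.* The first block of the score is $S_1=\mathbb E(G_1\mid X)$. Gaussian integration by parts gives $\mathbb E[YS_1]=\mathbb E[\partial f/\partial z_1]\,b$, and Hölder's inequality gives $\mathbb E\|YS_1\|^2\le Cd$. The scalar factor equals 1 in (a). In (b) it is at least $a\,\mathbb P(z_1>0)-Ch^{s-1}\ge c\lambda$. Chebyshev's inequality yields the stated rates. ∎

### S1.5. Proof of Theorem 3.4

Fix a window. Let $\mathcal P_k$ be the polynomials of degree at most $k$ in $u$, and let $\|\cdot\|_2$ denote the $L^2(P)$ norm. A Hermite expansion conditional on $X^0$ gives
$$\mathbb E\|\nabla q\|^2\le k\|q\|_2^2\qquad(q\in\mathcal P_k).\tag{S9}$$

*Polynomial regression.* Taylor's formula gives, for multi-indices $\mu,\mu'$,
$$\partial^\mu q(0)=\sum_{\mu'}\partial^{\mu+\mu'}q(u)\,(-u)^{\mu'}/\mu'! .$$
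Take expectations and apply (S9) and Assumption 1. Every coefficient of $q$ is then at most $(kd)^{Ck}\|q\|_2$. The Gram matrix of the monomials therefore has eigenvalues between $(kd)^{-Ck}$ and $(kd)^{Ck}$.

Medians of means estimate all moments $\mathbb Eu^\mu$ with $|\mu|\le2k$, and $\mathbb E[Yu^\mu]$ with $|\mu|\le k$, to accuracy $(kd)^{-Ck}$. With the stated sample size, this holds in all windows with probability at least $1-\delta$. Let $q$ now be the projection of $Y$ onto $\mathcal P_k$. From the estimated moments we compute $\hat q\in\mathcal P_k$ and a symmetric matrix $\hat\Sigma$ such that
$$\|\hat q-q\|_2\le1/k,\qquad\|\hat\Sigma-\mathbb E\nabla\hat q\,\nabla\hat q^\top\|\le1/(4k^2).$$

Let $\mathcal V$ be spanned by the eigenvectors of $\hat\Sigma$ with eigenvalue at least $1/(2k^2)$. Since $\|\hat q\|_2\le C$, (S9) gives $\dim\mathcal V\le Ck^3$. For a unit vector $e\perp\mathcal V$ we have $\|\partial_e\hat q\|_2\le1/k$. Applying (S9) twice more gives
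$$\|\partial_e^i\hat q\|_2\le C\qquad(0\le i\le3).\tag{S10}$$

*Visible filters lie near $\mathcal V$.* Suppose that $\sigma_d(A_{jr})\ge\lambda$. Put $\epsilon_0=c_1\lambda h_0/4$ and $\bar h=c\lambda\epsilon_0^3$. Choose a unit vector $w$ with $|w^\top A_{jr}w|\ge\lambda$. Write $z=z_{\theta_r}(u)$ and $y=\langle w,\tilde u\rangle$, and let $y'=\partial_{b_r}y$, a constant with $|y'|\le1$. Define
$$\Psi=w^\top Q_{\theta_r,\bar h}\,w=\bar h^{-2}\chi''(z/\bar h)\,y^2+4\bar h^{-1}\chi'(z/\bar h)\,yy'+2\chi(z/\bar h)\,y'^2 .$$
Lemma S2(2) gives $|\mathbb E[Y\Psi]|\ge\lambda/2$.

We approximate $\Psi$ by a polynomial. Write each $\chi^{(i)}(z/\bar h)$ as a Fourier integral of $e^{\mathrm itz/\bar h}$. Dropping the frequencies $|t|>\Omega$ costs at most $C/\Omega$. Replacing the remaining exponentials by their Taylor polynomials of degree $k-3$ costs at most $C\{C\Omega/(\bar h\sqrt k)\}^{k-2}$ in $L^4$, by Assumption 1. With $\Omega=c\bar h\sqrt k$, the function $\Psi$ is within $C\bar h^{-3}k^{-1/2}$ of $\mathcal P_k$ in $L^2$.

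Since $Y-q$ is orthogonal to $\mathcal P_k$ and $\|\Psi\|_2\le C\bar h^{-2}$, we obtain
$$|\mathbb E[(Y-\hat q)\Psi]|\le C\bar h^{-3}k^{-1/2}\le\lambda/4 .$$
The last inequality needs $k\ge C\lambda^{-26}h_0^{-18}$, which holds because $h_0\le\lambda^3$. Thus $|\mathbb E[\hat q\Psi]|\ge\lambda/4$.

Let $\alpha$ be the distance from $b_r$ to $\mathcal V$, and suppose that $\alpha>0$. Choose a unit vector $e\perp\mathcal V$ with $\langle e,b_r\rangle=\alpha$. The function $\Xi=\bar h\int_0^{z/\bar h}\chi$ satisfies $|\Xi|\le C\bar h$, and
$$\Psi=\alpha^{-3}y^2\,\partial_e^3\Xi+4\alpha^{-2}yy'\,\partial_e^2\Xi+2\alpha^{-1}y'^2\,\partial_e\Xi .$$
Conditionally on $X^0$, integrate by parts in the Gaussian variable $\langle e,G_j\rangle$ to remove the derivatives from $\Xi$. Each resulting term is a product of $\Xi$, some $\partial_e^i\hat q$ with $i\le3$, and a polynomial of bounded degree in $y$ and $\langle e,G_j\rangle$. Cauchy–Schwarz and (S10) give
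$$\lambda/4\le|\mathbb E[\hat q\Psi]|\le C\bar h/\alpha^3 .$$
Hence $\alpha\le\epsilon_0$, provided the constant in $\bar h$ is small enough.

*The starting set.* Let $\mathcal G_j$ be the product of $\epsilon_0$-nets of the unit sphere of $\mathcal V$ and of $[-K,K]$. It has at most $\{C/(\lambda h_0)\}^{\dim\mathcal V+1}$ points, and $\dim\mathcal V\le\min(d,Ck^3)$. It contains a point within $4\epsilon_0=c_1\lambda h_0$ of every filter visible in window $j$. These are the two properties used in Section S1.3, so the conclusion of Theorem 3.2 follows. ∎
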